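\documentclass[12pt,twoside,letterpaper]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Black-Box Parallel Time of Population Protocols under Random Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A population protocol with $n$ agents has {\em parallel time} $T$ if it needs $T$ rounds of $n$ sequential random interactions. We ask how long it takes to run the protocol when the agents really meet in parallel, in one random perfect matching per step. The protocol is a black box, and an implementation may only accept or reject each meeting as it occurs. We show that for $\log\log n\le T\le n^{O(1)}$ the optimal number of steps is $\Theta\big(\frac{T\log n}{(\log\log n)^2}\big)$. We also determine the order of the optimum for smaller $T$ and for matchings of any size $k\ge\log^2 n$. A speed-up of order $k$ is possible exactly when $k=O\big(\frac{n\log\log n}{\log n}\big)$. The lower bound holds for centralized acceptance rules with unlimited resources, and the upper bound uses such a rule. Finally, we give a randomized rule, depending on $n$ and $T$, that the agents can run themselves with $O(\log\log n)$ additional bits. It reproduces polylogarithmically many rounds, with vanishing error, in polylogarithmically many random perfect matchings.
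\end{abstract}

\section{Introduction}
We study probabilistic population protocols \cite{AA}. There are $n$ agents, and the {\em sequential scheduler} repeatedly draws an ordered pair of distinct agents uniformly at random. The two agents interact by applying a transition function to their states. A block of $n$ interactions is a round, and the number of rounds is called the parallel time.

Czumaj and Lingas \cite{CL} asked whether this name is deserved when the transition function is a black box. Put
\[
L=\frac{\log n}{\log\log n}.
\]
They proved that the longest dependency chain in one round has expected length $\Theta(L)$. This obstacle fades in long executions, since $T\ge\log n$ rounds have dependency depth $O(T)$ (see \cite{CL2} and Remark~\ref{rem:depth}). To exploit the small depth, however, one must bring prescribed pairs of agents together. In a population, agents do not choose whom they meet.

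At the end of \cite{CL} the authors propose $k$-parallel interactions, that is, sets of $k$ disjoint interactions. Drawing one at random in each step gives a truly parallel scheduler, which for $k=n/2$ is the random matching scheduler. Kosowski and Uzna\'nski \cite{KU} note that most individual analyses carry over between this scheduler and the sequential one, and they ask for a generic method of transfer. The generic methods that we know of lose polynomial factors. Aspnes \cite{As} simulates population protocols in several synchronous gossip models one interaction at a time. The exact simulator of Berenbrink et al.\ \cite{BH} splits a round into about $\sqrt n$ runs of disjoint interactions.

We consider black-box implementations that decide which of the offered meetings become interactions, and we call them {\em filters}. A filter neither inspects nor copies the states of the protocol. For $1\le T\le n^{O(1)}$ and $\log^2n\le k\le n/2$, we prove that the best filter reproduces $T$ rounds in
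\begin{equation}\label{eq:F}
\Theta(F)\text{ steps, where}\quad F=\frac{Tn}{k}+L+\frac{TL}{\log(2+Lk/n)}.
\end{equation}
The first term counts the work and the second is the bound of \cite{CL}. The third is new. Under perfect matchings it says that a round costs $\Theta(\log n/(\log\log n)^2)$ steps even after amortization, whereas the dependency depth per round is constant.

Our optimal filter is centralized, and we do not claim that it is efficiently computable. We therefore also construct a randomized filter that the agents run themselves. It depends on $n$ and $T$, multiplies the number of states by $\log^{O(1)}n$, and reproduces a polylogarithmic number $T$ of rounds in $T^2\log^{O(1)}n$ random perfect matchings. Polynomially small failure probabilities stay polynomially small. This answers the question of \cite{KU}, in the direction from the sequential scheduler to matchings, for protocols with polylogarithmic time and number of states.

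\section{A Lower Bound on the Number of Random Parallel Interactions}

Throughout, $n$ is even and sufficiently large, logarithms are natural, and {\em negligible} means $n^{-\omega(1)}$. Auxiliary notation is local to each section.

Two sequences of interactions have the same {\em trace} if one is obtained from the other by repeatedly swapping adjacent interactions that have no common agent. Thus a trace is a dependency DAG whose vertices are labeled by pairs of agents. The trace determines the outcome of every protocol. Conversely, if the agents have names and record their interactions, then the outcome determines the trace. Hence the trace is what a black-box implementation has to reproduce.

A {\em matching} is a set of pairwise disjoint interactions. In step $\tau=1,2,\dots$ the parallel scheduler offers an independent uniformly random matching $\pi_\tau$ of size $k$. A {\em filter} accepts a subset of $\pi_\tau$, chosen on the basis of $\pi_1,\dots,\pi_\tau$ and private randomness. It {\em implements $T$ rounds in $S$ steps with error $\delta$} if its run can be coupled with the infinite sequence drawn by the sequential scheduler so that, with probability at least $1-\delta$, the interactions accepted in $S$ steps have the trace of a prefix of length at least $Tn$.

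We embed the sequential scheduler in a Poisson process in which every ordered pair interacts at rate $\lambda=\frac1{2(n-1)}$. Each agent then interacts at rate $1$, and the total rate is $n/2$. Let $P_t$ be the law of the trace of the time interval $(0,t]$.

We use two facts about a Poisson process $\omega$ whose intensity measure $\Lambda$ has finite mass $m$. The Mecke formula \cite[Ch.~4]{LP} states that for $\phi\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{C\subseteq\omega}\phi(\omega\setminus C,C)=\E\sum_{j\ge0}\frac1{j!}\int\phi(\omega,\{g_1,\dots,g_j\})\,d\Lambda^j .
\end{equation}
If adding a point always changes $X(\omega)$ by at most $B$, then by \cite{Wu},
\begin{equation}\label{eq:conc}
\Pr[\,|X-\E X|>yB\,]\le2e^{-y^2/(4m)}\qquad(0\le y\le m).
\end{equation}

A {\em chain} is a time-ordered sequence of interactions in which consecutive ones share an agent. The {\em level} of an interaction is the largest number of interactions in a chain ending with it. The level of an agent at a given time is that of its latest interaction, or $0$ if there is none. The counting argument of \cite{CL} shows that levels alone cannot explain (\ref{eq:F}).

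\begin{remark}\label{rem:depth}
The expected number of chains of $j$ interactions in $(0,t]$ is at most $n(2t)^j/j!$. Hence, with high probability, all levels are $O(t+\log n)$.
\end{remark}
\begin{proof}
The first interaction occurs at rate $n/2$ and each subsequent one at rate at most $2$. The increasing $j$-tuples of times have volume $t^j/j!$.
\qed
\end{proof}

\begin{theorem}\label{theo:lower}
Let $c>0$ be a constant, $1\le T\le n^c$ and $1\le k\le n/2$. Every filter that implements $T$ rounds with error at most $1/2$ takes $\Omega(F)$ steps.
\end{theorem}

The idea is as follows. In every unit of time, some agents have a burst of $\Omega(L)$ interactions with partners whose levels are typical for that time. A fast filter moves almost all agents through these levels in fewer steps than a burst takes. The remaining partners must then be met while they are rare, which is too unlikely.

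Let the filter take $S$ steps, and put $\ell=\lfloor L/4\rfloor$ and $x=\ell k/n$. Clearly $S\ge Tn/k$. This proves the theorem if $x$ is below a large constant $x_0$, so assume $x\ge x_0$. Put
\[
a=\lceil n/x^2\rceil,\qquad d=36\log(en/a),\qquad R=\lfloor(T-1)/d\rfloor+1 .
\]
Since $d=O(\log x)$ and $R\ge\max\{1,T/(2d)\}$, it is enough to refute the assumption $S\le R\ell/90$. We make this assumption from now on. The index $p$ ranges over $0,\dots,R-1$.

\begin{lemma}\label{lem:expand}
With probability $1-o(1)$, for every $p$ and all sets $A,B$ of $a$ agents each, there is a nonempty chain in $(pd,(p+1)d]$ whose first interaction involves $A$ and whose last interaction involves $B$.
\end{lemma}
\begin{proof}
Start an epidemic from $A$ at time $pd$. While $j\le2n/3$ agents are infected, the next infection occurs at rate at least $j/3$. The time $\theta$ needed to exceed $2n/3$ therefore satisfies
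\[
\E e^{a\theta/6}\le\prod_{j=a}^n\Big(1-\frac a{2j}\Big)^{-1}\le(en/a)^a .
\]
So $\Pr[\theta>d/2]\le(en/a)^{-2a}$. This allows a union bound over $p$ and the at most $(en/a)^a$ sets $A$. The same holds for epidemics run backwards from $B$ at time $(p+1)d$. At the midpoint the two infected sets share more than $n/3>a$ agents. Join the two infection paths at a common agent outside $A$.
\qed
\end{proof}

Let $u_p$ and $v_p$ be the $a$-th smallest and the $a$-th largest level of an agent at time $pd$. We call $I_p=[u_p,v_p]$ the $p$-th {\em band}. Apply Lemma~\ref{lem:expand} to the $a$ highest agents at time $pd$ and the $a$ lowest agents at time $(p+1)d$. It gives $v_p<u_{p+1}$, so the bands are disjoint.

Call the agents $1,\dots,n/2$ {\em hubs}. A hub has a {\em $p$-burst} if in $(pd,pd+1]$ it has at least $\ell$ interactions with non-hubs whose levels, just before these interactions, lie in $I_p$. Put $N=\frac n8(10\ell)^{-\ell}$, and note that $N\ge n^{3/4}/8$.

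\begin{lemma}\label{lem:burst}
With probability $1-o(1)$, for every $p$ at least $N$ hubs have a $p$-burst.
\end{lemma}
\begin{proof}
Condition on the process up to time $pd$. At least $n/2-2a\ge n/3$ non-hubs have a level in $I_p$. With probability at least $1/(2e)$, such an agent has exactly one interaction in the next unit of time, and its partner is a hub. By (\ref{eq:conc}), this happens to at least $m=\lceil n/20\rceil$ of them, except with negligible probability.

Given the set of these agents, their hubs are independent and uniform. The expected number of hubs chosen at least $\ell$ times by the first $m$ of them is at least
\[
\frac n2\binom m\ell\Big(\frac2n\Big)^{\ell}\Big(1-\frac2n\Big)^{m}\ge2N .
\]
By McDiarmid's inequality, the number is below $N$ with probability at most $e^{-2N^2/m}$, which is negligible.
\qed
\end{proof}

We turn to the filter. The {\em current level} of an agent is its level in the trace accepted so far. For an interval $I\subseteq[0,S]$ with integer ends, let $B_\tau(I)$ be the set of agents whose current level before step $\tau$ lies in $I$. This set is determined before $\pi_\tau$ is drawn.

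Step $\tau\le S$ is {\em heavy} for $I$ if $|B_\tau(I)|\ge4a$, and {\em light} otherwise. The interval $I$ is {\em brief} if it has at most $\ell/10$ heavy steps and the sum of $|B_\tau(I)|$ over its light steps is at most $a\ell$. For a hub $i$, let $X_i(I)$ count the steps $\tau\le S$ in which $i$ is offered a non-hub partner from $B_\tau(I)$.

\begin{lemma}\label{lem:brief}
With probability $1-o(1)$, for every brief interval $I$ fewer than $N$ hubs have $X_i(I)\ge\ell$.
\end{lemma}
\begin{proof}
Fix $I$ and a set of $r=\lceil\log n\rceil$ hubs. Let $Y_\tau$ of them be offered such a partner in step $\tau$, and put $q_\tau=4k|B_\tau(I)|/n^2$. A given matching of size $j\le r$ lies in $\pi_\tau$ with probability at most $(2k/n^2)^j$. Hence, given the past, $j$ specified hubs are all offered such partners with probability at most $q_\tau^j$. For $z=x\ell$ it follows that $\prod_\tau z^{Y_\tau}(1+zq_\tau)^{-r}$ has expectation at most $1$.

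If $I$ is brief, then
\[
\prod_\tau(1+zq_\tau)\le(1+4x^2)^{\ell/10}e^{4x^2a\ell/n}\le(1+4x^2)^{\ell/10}e^{8\ell}.
\]
So the probability that $I$ is brief and all $r$ hubs have $X_i(I)\ge\ell$ is at most $\zeta^r$, where
\[
\zeta=\Big(\frac{e^8(1+4x^2)^{1/10}}{x\ell}\Big)^{\ell}\le(20\ell)^{-\ell}
\]
by the choice of $x_0$. Apply Markov's inequality to the number of such $r$-sets. The interval $I$ violates the lemma with probability at most
\[
\zeta^r\binom{n/2}r\Big/\binom{\lceil N\rceil}r\le(n\zeta/N)^r\le(8\cdot2^{-\ell})^r .
\]
This is negligible, and there are at most $(S+1)^2=n^{O(1)}$ intervals.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:lower}]
With probability $1-o(1)$ the interval $(0,T]$ contains at most $Tn$ interactions. Fix an outcome in which this holds, the coupling succeeds, and the conclusions of the three lemmas hold. Then all interactions of $(0,T]$ are accepted by step $S$, and after each step the accepted ones are closed under predecessors. In particular, all bands lie in $[0,S]$.

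Consider the moment before any step. Say that an agent has {\em passed} time $t$ if all its interactions in $(0,t]$ have been accepted. Let $p$ be the largest index such that fewer than $a$ agents have not passed $pd$. (The index $0$ has this property.) Then fewer than $2a$ agents have a current level below $u_p$.

Suppose that $p+2<R$. At least $a$ agents have not passed $(p+1)d$. By Lemma~\ref{lem:expand} and closure under predecessors, fewer than $a$ agents have passed $(p+2)d$. So fewer than $2a$ agents have a current level above $v_{p+2}$. Whether or not $p+2<R$, the bands other than $I_p,I_{p+1},I_{p+2}$ thus hold fewer than $4a$ agents in total.

Consequently, each step is heavy for at most three bands, and the bands for which it is light hold at most $16a$ agents in total. As $S\le R\ell/90$, at most $R/3$ bands have more than $\ell/10$ heavy steps, and at most $R/5$ bands have a light sum above $a\ell$. Hence some band $I_{p'}$ is brief. Every hub $i$ with a $p'$-burst has $X_i(I_{p'})\ge\ell$, so Lemmas~\ref{lem:burst} and~\ref{lem:brief} contradict each other.
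\qed
\end{proof}

\section{A Matching Upper Bound}

The proof above leaves one way to beat $L$ steps per round. The bursts of about $\log(2+Lk/n)$ consecutive rounds might be served together. In this section we show that this can be done.

\begin{theorem}\label{theo:upper}
Let $c>0$ be a constant, $1\le T\le n^c$ and $\log^2n\le k\le n/2$. There is a filter that implements $T$ rounds in $O(F)$ steps with error $n^{-c}$. Moreover, the law of its trace is within total variation distance $n^{-c}$ of $P_t$ for a fixed $t\ge4T$.
\end{theorem}

We first show that a sufficiently spread out random matching can be extracted exactly from one step. Conditions of this type are known to imply domination by a Poisson process \cite{GK}. Here the dominating object is a uniform matching, and we use a fixed point argument in the spirit of Sinkhorn's matrix scaling. Put $q=k/(16n^2)$. We write $M+e$ for a matching obtained by adding a new interaction $e$ to $M$.

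\begin{lemma}\label{lem:thin}
Let $\nu$ be a probability distribution on matchings of size at most $k/2$ such that always $\nu(M+e)\le q\,\nu(M)$. Given a uniformly random matching $\pi$ of size $k$, one can choose a subset of $\pi$ whose law is $\nu$.
\end{lemma}
\begin{proof}
The support $\mathcal M$ of $\nu$ is closed under subsets. Put $f(M)=\nu(M)/\Pr[M\subseteq\pi]$. For $M+e\in\mathcal M$ we have $\Pr[e\in\pi\mid M\subseteq\pi]\ge k/(2n^2)$, and so $f(M+e)\le f(M)/8$.

Let $\mathcal A$ be the compact convex set of functions $\alpha:\mathcal M\to[0,1]$ that are nonincreasing under inclusion and have $\alpha(\emptyset)=1$. Extend them by zero outside $\mathcal M$, and define
\[
Z_\alpha(\pi)=\sum_{M\subseteq\pi}\alpha(M),\qquad g_\alpha(M)=\E[\,1/Z_\alpha(\pi)\mid M\subseteq\pi\,].
\]
We claim that $g_\alpha(M+e)\ge g_\alpha(M)/8$. Take a uniform $\pi\supseteq M$ and a uniform $e'\in\pi\setminus M$. Rename the agents by a permutation, depending only on $e'$ and $e$, that takes $e'$ to $e$ and fixes the agents outside these two pairs. The result $\pi'$ is uniform among the matchings of size $k$ containing $M+e$, and $|\pi'\setminus\pi|\le3$. By monotonicity, $Z_\alpha(\pi')\le8Z_\alpha(\pi\cap\pi')\le8Z_\alpha(\pi)$, which proves the claim.

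Hence $f/g_\alpha$, rescaled to have value $1$ at $\emptyset$, belongs to $\mathcal A$. It depends continuously on $\alpha$, so by Brouwer's theorem it equals $\alpha$ for some $\alpha\in\mathcal A$. For this $\alpha$, choose $M\subseteq\pi$ with probability $\alpha(M)/Z_\alpha(\pi)$. The overall probability of $M$ is $\alpha(M)g_\alpha(M)\Pr[M\subseteq\pi]$. This is proportional to $\nu(M)$, and therefore equal to it.
\qed
\end{proof}

The filter works in epochs, each reproducing the Poisson process $\omega$ on an interval $(0,\Delta]$. Put
\[
\Delta=\max\{1,\tfrac17\log(Lk/n)\},\qquad K=2^{14}e^{6\Delta}n/k .
\]
Then $K\Delta=O(n/k+L)$, $e^\Delta\le L$, and $\Omega(\log^2n)\le n/K\le k/2$. An interaction $g$ at time $t$ is assigned to the step
\[
\sigma(g)=\lceil Kt\rceil+\mathrm{level}(g).
\]
This number increases strictly along chains. So the pairs assigned to step $\tau$ form a matching $M_\tau$, and the sequence $M_1,M_2,\dots$ has the trace of $\omega$.

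Let $S_0=\lceil K\Delta\rceil+\lceil(2c+5)L\rceil$. Let $s_i(\omega)$ be the time of the last interaction of agent $i$, or $0$ if there is none. We call $\omega$ {\em good} if
\begin{enumerate}
\item[(a)] no interaction is assigned to a step after $S_0$;
\item[(b)] $|M_\tau|\le n/K$ for all $\tau\le S_0$;
\item[(c)] $\sum_i(\Delta-s_i(\omega))\le(1-\frac34e^{-\Delta})(n-1)$;
\item[(d)] every epidemic started at time $0$ from at most $2n/K$ agents infects at most $(n-1)e^{-\Delta}/(4\Delta)$ agents.
\end{enumerate}

\begin{lemma}\label{lem:good}
The process $\omega$ is good with probability at least $1-n^{-2c-3}$.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:depth}, (a) fails with probability at most $n^{-2c-4+o(1)}$. We show that the other conditions fail with negligible probability.

For a fixed pair, the level that its interaction at time $t$ would receive is nondecreasing in $t$ and determined by the past. Hence the times at which it would be assigned to step $\tau$ lie in one interval of length $1/K$. The process that counts $M_\tau$ thus has compensator at most $n/(2K)$. This gives $\E\,2^{|M_\tau|}\le e^{n/(2K)}$, and (b) follows by Markov's inequality.

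The sum in (c) has mean $n(1-e^{-\Delta})$, and one interaction changes it by at most $2\Delta$. So (\ref{eq:conc}) applies.

For (d) it suffices to consider sets of $a=\lfloor2n/K\rfloor$ agents. The epidemic is dominated by a Yule process, whose final size is a sum of $a$ independent geometric variables $G$ of mean $e^\Delta$. These satisfy $\E(1-e^{-\Delta}/2)^{-G}=2$. So (d) fails with probability at most
\[
\binom na2^a\exp\Big(-\frac{(n-1)e^{-2\Delta}}{8\Delta}\Big).
\]
This is negligible, because $\binom na2^a\le(eK)^{2n/K}\le e^{4n/\sqrt K}$ and $4/\sqrt K\le e^{-2\Delta}/(32\Delta)$.
\qed
\end{proof}

Fix $\tau\le S_0$. Let $H$ consist of the interactions assigned to earlier steps, together with their times. Put
\[
\mu(M)=\Pr[M_\tau=M\mid H],\qquad\mu_0(M)=\Pr[M_\tau=M,\ \omega\text{ is good}\mid H].
\]

\begin{lemma}\label{lem:cone}
Almost surely, $\mu_0(M)\le q^{|A|}\mu(M\setminus A)$ for every matching $M$ and every $A\subseteq M$.
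\end{lemma}
\begin{proof}
Let $\omega$ be good with $M_\tau=M$, and put $f=|A|$. Let the {\em cone} $C$ consist of the interactions of step $\tau$ on the pairs of $A$ and all interactions reachable from them by chains. Put $\omega'=\omega\setminus C$. Deleting $C$ changes no remaining level, so $\omega'$ has the same $H$ and has $M_\tau=M\setminus A$. By (b) and (d), the cone involves at most $(n-1)e^{-\Delta}/(4\Delta)$ agents. Together with (c) this gives
\[
\int_0^\Delta\rho(t)\,dt\le1-\tfrac12e^{-\Delta},\qquad\text{where }\rho(t)=\frac{|\{i:s_i(\omega')\le t\}|}{n-1}.
\]

Now fix such an $\omega'$. We bound the total intensity, in the sense of the right side of (\ref{eq:mecke}), of all cones whose deletion could have produced it.

For a pair in $A$, its interaction of step $\tau$ follows all interactions of its two agents in $\omega'$ and has no predecessor in $C$. Its level is therefore determined by $\omega'$, and its time is confined to an interval of length $1/K$. These $f$ interactions contribute a factor of at most $(\lambda/K)^f$.

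List the other interactions of $C$ by increasing times $t_1<\dots<t_r$. The $j$-th of them involves one of the at most $2f+j-1$ agents that occur in $A$ or earlier in the list. Its other agent $i$ has $s_i(\omega')\le t_j$. Counting both orientations, the intensity of its choices is at most $(2f+j-1)\rho(t_j)\,dt_j$. These interactions contribute at most
\[
\sum_{r\ge0}\frac{2f(2f+1)\cdots(2f+r-1)}{r!}\Big(\int\rho\Big)^r=\Big(1-\int\rho\Big)^{-2f}\le(2e^\Delta)^{2f}.
\]
The total is at most $(4e^{2\Delta}\lambda/K)^f\le q^f$. Hence, for every event $\mathcal H$ determined by $H$, formula (\ref{eq:mecke}) yields
\[
\Pr[\mathcal H,\ M_\tau=M,\ \omega\text{ is good}]\le q^f\,\Pr[\mathcal H,\ M_\tau=M\setminus A].
\]
There are finitely many pairs $(M,A)$, so the lemma follows.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:upper}]
The filter attaches private times to the interactions it accepts, and so it maintains a history $H$. In step $\tau$ it forms
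\[
\nu(M)=\max_{M'\supseteq M}q^{-|M'\setminus M|}\mu_0(M').
\]
By Lemma~\ref{lem:cone} we have $\mu_0\le\nu\le\mu$. By definition $\nu(M+e)\le q\,\nu(M)$, and by (b) $\nu$ vanishes on matchings larger than $k/2$. The filter normalizes $\nu$ to a probability distribution $\bar\nu$ and uses Lemma~\ref{lem:thin} to accept a matching $M$ with law $\bar\nu$. It then draws the times of $M$ from their conditional law given $H$ and $M_\tau=M$. If $\nu=0$, or if $H$ lies in the exceptional null set, it accepts nothing more in this epoch.

Both $\bar\nu$ and $\mu$ dominate $\mu_0$, so their total variation distance is at most $\Pr[\omega\text{ is not good}\mid H]$. Couple the filter with $\omega$ step by step. By Lemma~\ref{lem:good}, the first disagreement occurs in any given step with probability at most $n^{-2c-3}$. Using (a), the law of the trace after $S_0$ steps is within $(S_0+1)n^{-2c-3}$ of $P_\Delta$.

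Run $\lceil4T/\Delta\rceil$ independent epochs. This takes $O((1+T/\Delta)(n/k+L))=O(F)$ steps, and the errors add up to $o(n^{-c})$. Finally, an interval of length at least $4T$ contains at least $Tn$ interactions, except with negligible probability.
\qed
\end{proof}

Theorems~\ref{theo:lower} and~\ref{theo:upper} together give the following.

\begin{corollary}\label{cor:tight}
Let $1\le T\le n^c$, $\log^2n\le k\le n/2$ and $n^{-c}\le\delta\le1/2$ for a constant $c$. The least number of steps in which a filter implements $T$ rounds with error $\delta$ is $\Theta(F)$. It is $O(Tn/k)$ if and only if $k=O(n/L)$. For $k=n/2$ and $T\ge\log\log n$ it is $\Theta\big(\frac{T\log n}{(\log\log n)^2}\big)$.
\end{corollary}

\section{An Upper Bound for Local Filters with Few States}

In this section $k=n/2$. A filter is {\em local} if it works as follows. Every agent has a control state, initially the same for all. An offered pair accepts with a probability determined by its two control states, and then updates them according to the outcome. Combining a protocol with a local filter gives a randomized protocol for the random matching scheduler.

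\begin{theorem}\label{theo:local}
Let $t\ge1$, $0<\delta\le1$ and $t/\delta^2\le\sqrt n$. There is a local filter, depending on $n,t,\delta$ and having $\log^{O(1)}n$ control states, with the following property. After a fixed number of steps, at most $(t/\delta)^2\log^{O(1)}n$, the law $Q$ of its trace satisfies
\[
|Q(\mathcal E)-P_t(\mathcal E)|\le\delta\sqrt{P_t(\mathcal E)}+n^{-\omega(1)}
\]
for every set $\mathcal E$ of traces.
\end{theorem}

The obvious attempt is to accept every pair with the same small probability $p$. After $1/p$ steps the expected fraction of untouched agents is then $e^{-1}-\Theta(p)$ instead of $e^{-1}$. This bias exceeds the random fluctuations unless $p=O(n^{-1/2})$. It is the error of a Riemann sum, and we remove it by a quadrature rule of high order. An agent only has to remember how long ago it last interacted.

The filter runs $t/\eps$ independent epochs, each imitating $P_\eps$. Put
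\[
\eps=\frac{t}{\lceil t^2\delta^{-2}\log^{71}n\rceil},\quad d=\lceil\log n\rceil,\quad r=\lceil\log^2n\rceil,\quad J=32r^2,\quad h=\frac1{2J}.
\]
We make no attempt to optimize the exponents. The steps of an epoch are indexed by the integers $\tau$ with $|\tau|\le r/h$, so there are $S_1=O(\log^6n)$ of them. With $\varphi(u)=1/(1+e^{-u})$, let $z_\tau=\varphi(h\tau)$ and $b_\tau=h\varphi'(h\tau)$. Note that $\sum_\tau b_\tau\le2$. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients.

The next lemma combines classical ideas: the change of variable of the tanh rule, Gregory's end corrections, and the use of about $r^2$ nodes to keep weights of order $r$ nonnegative (cf.\ \cite{FR,Wi}).

\begin{lemma}\label{lem:quad}
There are $w_1,w_2,\ldots\in[0,2]$, with $w_j=1$ for $j>J$, and $\xi=O(2^{-r})$ such that for every polynomial $f$ and every step $\tau$, the sums
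\[
\sum_{\sigma>\tau}w_{\sigma-\tau}b_\sigma f(z_\sigma),\qquad\sum_{\sigma<\tau}w_{\tau-\sigma}b_\sigma f(z_\sigma),\qquad\sum_\sigma b_\sigma f(z_\sigma)
\]
over steps $\sigma$ are within $\xi\|f\|$ of $\int_{z_\tau}^1f$, $\int_0^{z_\tau}f$ and $\int_0^1f$, respectively.
\end{lemma}
\begin{proof}
Let $\mathcal L(G)=\sum_{m=1}^r\frac{B_m}{m!}G^{(m-1)}(0)$, where $B_m$ are the Bernoulli numbers with $B_1=1/2$. Let $G$ be a polynomial of degree less than $r$, and let $A$ be the maximum of $|G|$ on $[0,J]$. Markov's inequality for polynomials gives $|G^{(m)}|\le16^{-m}A$ on $[0,J]$. Hence $|\mathcal L(G)|\le2A$. Also, $|G|\ge3A/4$ at the four or more integers of $[1,J]$ within distance $4$ of a point of maximum. Thus $|\mathcal L(G)|\le\sum_{j=1}^J|G(j)|$. By the Hahn--Banach theorem there are $c_j\in[-1,1]$ with $\mathcal L(G)=\sum_{j=1}^Jc_jG(j)$ for all such $G$. Put $w_j=1+c_j$ for $j\le J$.

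It suffices to treat $f(z)=z^a$. Let $g=\varphi^a\varphi'$. In the strip $|\mathrm{Im}\,u|\le1$ we have $|\varphi(u)|\le\min\{1,e^{\mathrm{Re}\,u}\}$ and $\varphi'(u)=\varphi(u)\varphi(-u)$, so $|g(u)|\le e^{-|\mathrm{Re}\,u|}$. Cauchy's estimate gives $|g^{(r)}(u)|\le r!\,e^{1-|u|}$ for real $u$. For any integer $\tau$ and $G(s)=hg(h\tau+hs)$, the Euler--Maclaurin formula yields
\[
\int_{z_\tau}^1f=\int_0^\infty G=\sum_{j\ge1}G(j)+\mathcal L(G)+O(r!\,h^r).
\]
On $[0,J]$ the function $G$ is within $eh(Jh)^r$ of its Taylor polynomial of degree $r-1$ at $0$. So the right side equals $\sum_{j\ge1}w_jG(j)+O(2^{-r})$. Dropping the terms with $|\sigma|>r/h$ costs $O(e^{-r})$, which proves the first estimate. The second follows by using $g(-u)$, and the third by letting $\tau\to-\infty$ before dropping terms.
\qed
\end{proof}

In a trace, join each two consecutive interactions of an agent by a {\em wire}. By {\em components} we mean those of the resulting multigraph. A component is {\em small} if it has at most $d$ interactions. A {\em schedule} assigns steps to the interactions so that they increase strictly along wires. Its weight $\wt$ is the product of $b_\tau$ for every interaction at step $\tau$ and $w_{\tau-\sigma}$ for every wire from step $\sigma$ to step $\tau$.

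For a component $C$, let $W(C)$ be the total weight of its schedules. Let $V(C)$ be the volume of the assignments of times in $[0,1]$ that increase along its wires. Then $V(C)\ge1/|C|!$, and a trace $D$ with $|D|$ interactions has probability
\begin{equation}\label{eq:P}
P_\eps(D)=e^{-\eps n/2}(\lambda\eps)^{|D|}\prod_CV(C).
\end{equation}

\begin{lemma}\label{lem:tree}
Every small component satisfies $W(C)\le(8d)^{|C|}V(C)$. If it is a tree, then $W(C)/V(C)-1$ is negligible.
\end{lemma}
\begin{proof}
There are at most $2|C|$ wires, so $W(C)\le8^{|C|}$. This gives the first claim.

For a rooted tree with $j\le d$ interactions, let $f(z)\in[0,1]$ be the volume when the root is fixed at time $z$. Let $\tilde f(\tau)$ be the total weight when the root is fixed at step $\tau$, omitting its factor $b_\tau$. Then $f$ is a product, over at most four children, of integrals of their functions over $[0,z]$ or $[z,1]$. Hence $f$ is a polynomial with $\|f\|\le2^{j-1}$. Likewise, $\tilde f$ is the product of the corresponding sums.

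We show by induction that $|\tilde f(\tau)-f(z_\tau)|\le100^j\xi$. By Lemma~\ref{lem:quad}, each factor has error at most $(4\cdot100^{j-1}+2^j)\xi\le1$. The error of the product is at most $15$ times as large, which completes the induction. Summing over the step of the root gives $|W(C)-V(C)|\le3\cdot100^d\xi$. This remains negligible after multiplication by $d!$.
\qed
\end{proof}

We can now define the filter. Put $\beta_\tau=\eps b_\tau$. A {\em reference history} is a random set of steps in which $\{\tau_1<\dots<\tau_j\}$ has probability $Z^{-1}\prod_i\beta_{\tau_i}\prod_{i<j}w_{\tau_{i+1}-\tau_i}$, where $Z$ normalizes. Let
\[
R_\tau=1+\sum_{\sigma>\tau}w_{\sigma-\tau}\beta_\sigma R_\sigma
\]
be the total weight of the continuations after $\tau$, and define $R'_\tau$ symmetrically for the past. The history contains $\tau$ with probability $p_\tau=\beta_\tau R'_\tau R_\tau/Z$. Given its part before $\tau$, with last element $\sigma$, this probability is
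\[
x_\tau(\sigma)=\frac{w_{\tau-\sigma}\beta_\tau R_\tau}{1+\sum_{\tau'\ge\tau}w_{\tau'-\sigma}\beta_{\tau'}R_{\tau'}} .
\]
If there is no earlier element, we put $\sigma=-\infty$ and $w_\infty=1$.

Expand $R_\tau,R'_\tau,Z$ in powers of $\eps$. The proof of Lemma~\ref{lem:tree}, applied to paths, estimates the terms of order $j<d$, and each later term is at most $(4\eps)^j$. Up to negligible errors we get $R_\tau=e^{\eps(1-z_\tau)}$, $R'_\tau=e^{\eps z_\tau}$ and $Z=e^\eps$. So $p_\tau/\beta_\tau-1$ and $\sum_\tau p_\tau-\eps$ are negligible, and $x_\tau(\sigma)\le3p_\tau\le3\eps$.

The {\em class} of an agent is the last step of the current epoch in which it accepted, or $-\infty$. The rule is:
\begin{quote}
In step $\tau$, a pair of agents of classes $\sigma,\sigma'$ accepts with probability $x_\tau(\sigma)x_\tau(\sigma')/p_\tau$.
\end{quote}
This probability is at most $9p_\tau\le1$. An agent needs to store only $\tau$ and $\min\{\tau-\sigma,J+1\}$, which gives $O(\log^{10}n)$ control states.

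For a trace with a schedule, let $N_\tau(\sigma)$ be the number of agents of class $\sigma$ after step $\tau$. Let $\nu_\tau(\sigma)$ be the corresponding probability for the reference history. Put
\[
\dev=\max_{\tau,\sigma}|N_\tau(\sigma)-n\nu_\tau(\sigma)|,\qquad\Gamma=\sqrt{\eps n}\,\log^{14}n,\qquad\eta=\eps\log^{35}n .
\]

\begin{lemma}\label{lem:typical}
Except with negligible probability, an epoch of the filter has only small components and satisfies $\dev\le\Gamma/2$.
\end{lemma}
\begin{proof}
Any $d+1$ specified interactions at specified steps $\tau_i$ are all accepted with probability at most $\prod_i(9p_{\tau_i}/n)$. A large component contains $d+1$ interactions that can be listed so that each one after the first meets an earlier one. Such a list exists with probability at most $n(O(d\eps))^d$, which is negligible.

Let $E_\tau=\sum_\sigma|N_\tau(\sigma)-n\nu_\tau(\sigma)|$. In step $\tau$, write $x_i$ for the value of $x_\tau$ at the class of agent $i$. Given the past, the number $A_\sigma$ of agents of class $\sigma$ that accept has mean
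\[
N_{\tau-1}(\sigma)\,x_\tau(\sigma)\,\frac{\sum_ix_i-x_\tau(\sigma)}{(n-1)p_\tau}.
\]
Since $|\sum_ix_i-np_\tau|\le3p_\tau E_{\tau-1}$, these means differ from the numbers $n\nu_{\tau-1}(\sigma)x_\tau(\sigma)$ by $O(p_\tau(E_{\tau-1}+1))$ in total.

Given also $\pi_\tau$, the variable $A_\sigma$ is a sum of independent bounded terms with total mean $O(\eps n)$. This mean changes by $O(\eps)$ when two pairs of $\pi_\tau$ exchange partners. By the Chernoff and Azuma inequalities, $A_\sigma$ is within $2\sqrt{\eps n}\log n$ of the displayed value, except with negligible probability. Then
\[
E_\tau\le(1+O(p_\tau))E_{\tau-1}+O(S_1\sqrt{\eps n}\log n),
\]
and hence $E_\tau=O(S_1^2\sqrt{\eps n}\log n)\le\Gamma/2$ for all $\tau$.
\qed
\end{proof}

\begin{lemma}\label{lem:likelihood}
An epoch of the filter produces a given trace $D$ with a given schedule satisfying $\dev\le\Gamma$ with probability $(1\pm\eta)\,e^{-\eps n/2}(\lambda\eps)^{|D|}\,\wt$.
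\end{lemma}
\begin{proof}
Consider step $\tau$, with $p=p_\tau$ and $x_i$ as above. Suppose that the schedule prescribes $m$ pairs and leaves out a set $U$ of $u=n-2m$ agents. Given the earlier steps, exactly these pairs are accepted with probability
\[
\frac{\prod_{i\notin U}x_i}{(2p)^m\prod_{a=0}^{m-1}(n-1-2a)}\;\E\prod_{\{i,j\}\in\pi}\Big(1-\frac{x_ix_j}p\Big),
\]
where $\pi$ is a uniform perfect matching of $U$. We use the identity
\[
1-\frac{x_ix_j}p=\frac{(1-x_i)(1-x_j)}{1-p}(1-y_iy_j),\qquad y_i=\frac{x_i-p}{\sqrt p\,(1-x_i)} .
\]
It turns the probability into
\begin{equation}\label{eq:step}
\prod_{i\notin U}x_i\prod_{i\in U}(1-x_i)\cdot(\lambda/p)^m\,\psi\,H,
\end{equation}
where
\[
\psi=(1-p)^{-u/2}\prod_{a=0}^{m-1}\Big(1-\frac{2a}{n-1}\Big)^{-1},\qquad H=\E\prod_{\{i,j\}\in\pi}(1-y_iy_j).
\]

Let $v=2m/n$. As $N_\tau(\tau)=2m$ and $\nu_\tau(\tau)=p$, we have $|v-p|\le\Gamma/n$. Comparing a sum with an integral, and then expanding at $v=p$, gives
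\[
\log\psi=\frac n2\Big(v+(1-v)\log\frac{1-v}{1-p}\Big)+O(v)=\frac{np}2+O(\Gamma^2/n).
\]

Next, $|y_i|\le3\sqrt\eps$. If the class sizes were exactly $n\nu_\tau(\sigma)$, then $\sum_{i\in U}y_i$ would equal
\[
\frac n{\sqrt p}\sum_{\sigma<\tau}\nu_{\tau-1}(\sigma)(x_\tau(\sigma)-p)=0 .
\]
So $|\sum_Uy_i|=O(S_1\Gamma\sqrt\eps)$, and the quantity $\Sigma=(\sum_Uy_i)^2+\sum_Uy_i^2$ is $O(\eps n)$.

Let $e_j$ be the elementary symmetric polynomials of $(y_i)_{i\in U}$. A fixed set of $2a$ agents is a union of pairs of $\pi$ with probability
\[
\kappa_a=\binom{u/2}a\Big/\binom u{2a}\le\binom{u/2}a^{-1}\le(2a/u)^a ,
\]
and $H=\sum_{a\ge0}(-1)^a\kappa_ae_{2a}$. For complex $z$,
\[
\Big|\prod_U(1+zy_i)\Big|\le\exp\big(|z|\sqrt\Sigma+|z|^2\Sigma/2\big).
\]
If $\Sigma=0$, then $H=1$. Otherwise Cauchy's estimate on $|z|^2=a/\Sigma$ gives $|e_{2a}|\le(e^{3/2}\Sigma/a)^a$ for $a\ge1$. Hence $|H-1|\le\sum_{a\ge1}(9\Sigma/u)^a=O(\eps)$.

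Now multiply (\ref{eq:step}) over all steps. The factors $x_i$ and $1-x_i$ combine into the reference probabilities of the $n$ histories. They contribute $Z^{-n}$, a factor $\beta_\tau^2$ for each interaction, and the weights of the wires. So each interaction contributes $\lambda\beta_\tau^2/p_\tau$, which is $\lambda\eps b_\tau$ up to a negligible relative error. Likewise $Z^{-n}\prod_\tau e^{np_\tau/2}$ is $e^{-\eps n/2}$ up to a negligible relative error. The total relative error is $O(S_1\Gamma^2/n)\le\eta$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:local}]
Let $\mathcal D$ be the set of traces with only small components, and let $\mathcal F\subseteq\mathcal D$ consist of the forests. Let $Y(D)$ be the number of interactions in components that are not trees. For $D\in\mathcal D$ put
\[
\Phi(D)=\Pr[\text{an epoch produces $D$ and has }\dev\le\Gamma]\,/\,P_\eps(D),
\]
and put $\Phi=0$ elsewhere. All expectations below are under $P_\eps$. By Lemma~\ref{lem:typical}, $1-\E\Phi$ is negligible. We show that
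\begin{equation}\label{eq:chi}
\E(\Phi-1)^2=O(\eta^2).
\end{equation}

The complement of $\mathcal D$ has negligible probability under $P_\eps$, by the same count as in Lemma~\ref{lem:typical}. On $\mathcal D$, formula (\ref{eq:P}) and Lemmas~\ref{lem:tree} and~\ref{lem:likelihood} give $\Phi\le2(8d)^Y$. A component with $j$ interactions that is not a tree has at most $j$ agents. List its interactions so that each one after the first meets an earlier one. Then one of them brings no new agent. So the expected number of such connected sets is at most
\[
j\cdot\frac{\eps n}2\cdot(j\eps)^{j-2}\cdot j^2\lambda\eps\le j(j\eps)^j .
\]
Summing over nonempty families of disjoint such sets by means of (\ref{eq:mecke}), we obtain
\begin{equation}\label{eq:cycles}
\E[(8d)^{2Y};\mathcal D\setminus\mathcal F]\le\exp\Big(\sum_{j=2}^dj(64d^2j\eps)^j\Big)-1=O(d^6\eps^2).
\end{equation}
Thus the traces outside $\mathcal F$ contribute $O(\eta^2)$ to (\ref{eq:chi}).

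For forests, consider an auxiliary experiment $G$. Draw $D$ from $P_\eps$, keep its small tree components, and give each of them an independent schedule with probability proportional to its weight. By Lemmas~\ref{lem:tree} and~\ref{lem:likelihood}, every $D\in\mathcal F$ with a schedule satisfying $\dev\le\Gamma$ is $1\pm2\eta$ times as likely under the filter as under $G$. Hence
\[
|\Phi(D)-1|\le2\eta+G(\dev>\Gamma\mid D)\qquad(D\in\mathcal F).
\]
It remains to show that $G(\dev>\Gamma)$ is negligible.

Under $G$, each $N_\tau(\sigma)$ is a constant plus a sum over the kept components of terms bounded by $d+1$ in absolute value. Given $D$ these terms are independent, and except with negligible probability there are at most $\eps n$ of them. Adding one interaction to the Poisson process changes the conditional mean by at most $3(d+1)$. By Hoeffding's inequality and (\ref{eq:conc}), all $N_\tau(\sigma)$ are within $\Gamma/4$ of their means under $G$, except with negligible probability.

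On the other hand, by Lemma~\ref{lem:typical} and (\ref{eq:cycles}), the filter produces a member of $\mathcal F$ with $\dev\le\Gamma/2$ with probability $1-o(1)$. So $G(\dev\le\Gamma/2)\ge1/2$. The means under $G$ must therefore be within $3\Gamma/4$ of the numbers $n\nu_\tau(\sigma)$. Hence $G(\dev>\Gamma)$ is negligible, and (\ref{eq:chi}) follows.

The distribution with density $\bar\Phi=\Phi/\E\Phi$ is at negligible total variation distance from the law of an epoch, and $\E\bar\Phi^2=1+O(\eta^2)$. For $t/\eps$ independent epochs, the product of these densities has mean $1$ and variance
\[
(1+O(\eta^2))^{t/\eps}-1\le\delta^2,
\]
because $\eta^2t/\eps\le\delta^2/\log n$. The Cauchy--Schwarz inequality now gives the stated bound. The number of steps is $S_1t/\eps\le(t/\delta)^2\log^{O(1)}n$.
\qed
\end{proof}

Take $t=4T$ and $\delta=1$, and let $\mathcal E$ be the set of traces that do not lead to a stable correct configuration. We obtain the following.

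\begin{corollary}\label{cor:compile}
Suppose that a protocol with $s$ states stabilizes correctly within parallel time $T\le\log^{O(1)}n$ with probability at least $1-n^{-c}$, where $T\ge1$ and $c>0$ is a constant. Combined with the local filter, it has $s\log^{O(1)}n$ states, and its outputs stabilize correctly within $T^2\log^{O(1)}n$ random perfect matchings with probability $1-O(n^{-c/2})$.
\end{corollary}

\section{Final Remarks}

The proof of Theorem~\ref{theo:lower} shows that a filter taking $o(F)$ steps has error $1-o(1)$. It uses the facts that an acceptance is final and that future meetings are unknown. It does not cover implementations that copy states, undo interactions, or exploit a particular transition function.

No efficient filter exists in the opposite direction. To extract a perfect matching from the sequential scheduler, a filter must wait until the last two unmatched agents meet, which takes $\Omega(n)$ rounds in expectation. An efficient exact transfer from perfect matchings to the sequential scheduler therefore needs more than filtering.

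Two questions remain open. We do not know whether a local filter can attain the bound of Corollary~\ref{cor:tight}. We also do not know whether Theorem~\ref{theo:local} holds with a constant number of control states, which would extend the transfer to the finite-state setting of \cite{KU}.

\end{document}
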